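\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\G{\mathbf G}
\def\I{\mathbf I}\def\K{\mathbf K}\def\P{\mathbf P}\def\Rb{\mathbf R}
\def\U{\mathbf U}\def\X{\mathbf X}\def\one{\mathbf 1}
\def\E{\mathbb E}\def\R{\mathbb R}
\def\Er{\mathrm{Er}}\def\OPT{\mathrm{OPT}}\def\DPP{\mathrm{DPP}}
\def\sr{\mathrm{sr}}\def\df{\mathrm{df}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A sharp Master Theorem and matching lower bounds for\\
Column Subset Selection and the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Master Theorem of Derezi\'nski, Khanna and Mahoney uses stable ranks to
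bound how much worse $k$ columns drawn from a determinantal point process
($k$-DPP) can be than the best rank $k$ approximation. We replace this bound by
the exact worst case, which is given by the zeros of a Laguerre polynomial. The
new bound applies to every subset size, is strictly smaller wherever the old one
applies, and can improve on it by a factor of order $\sqrt k$. We then show that,
over a wide range of parameters, no selection rule has a substantially better
guarantee. For instance, for matrices of stable rank at least $k+\tau$, where
$\tau\ge1$, the worst-case approximation factor of the \emph{best} subset is
$(\frac12+o(1))(1+\sqrt{1+4k/\tau}\,)$. The main tool is a lower bound valid for
every spectrum: if the singular vectors are random, then all subsets of size $k$
are nearly as bad as a DPP sample of slightly larger size. It also gives the exact
minimax constants under polynomial and exponential spectral decay.
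\end{abstract}

\section{Introduction}

We study how well a matrix can be approximated using a few of its own columns,
when all that is known about it is its spectrum. The underlying task is the
Column Subset Selection Problem.

\begin{definition}[CSSP]
For $\A\in\R^{m\times n}$ and $S\subseteq[n]$, let $\P_S$ project orthogonally
onto the span of the columns indexed by $S$. The task is to minimize
$\Er_\A(S):=\|\A-\P_S\A\|_F^2$ subject to $|S|=k$.
\end{definition}

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\A^\top\A$. The best
rank $k$ approximation has error $\OPT_k=\sum_{i>k}\lambda_i$, and
$\Er_\A(S)/\OPT_k$ is the \emph{approximation factor} of $S$. We write
$S\sim k\text{-}\DPP(\A^\top\A)$ when $S$ has size $k$ and is drawn with
probability proportional to $\det(\A_S^\top\A_S)$. \citet{DRVW} proved that the
expected factor of such a set is at most $k+1$. More generally, \citet{GS} proved
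that
\begin{equation}\label{eq:GS}
\E[\Er_\A(S)]\le\frac{k+1}{k-s+1}\,\OPT_s\qquad\text{for }0\le s\le k.
\end{equation}
\citet{DKM} obtained better factors from the stable ranks
$\sr_s(\A)=\OPT_s/\lambda_{s+1}$. Set $t_s=s+\sr_s(\A)$. Their Master Theorem
says that if $0<\epsilon\le\frac12$ and
$s+\frac7{\epsilon^4}\ln^2\frac1\epsilon\le k\le t_s-1$, then
\begin{equation}\label{eq:DKM}
\frac{\E[\Er_\A(S)]}{\OPT_k}\le(1+2\epsilon)^2\,\Phi_s(k),\qquad
\Phi_s(k)=\frac{k}{k-s}\sqrt{1+\frac{2(k-s)}{t_s-k}}.
\end{equation}
They conjectured that the expected error is convex in $k$, and noted that this
would remove $\epsilon$. Convexity was proved by \citet[Appendix C]{FL}. Thus the
best form of \eqref{eq:DKM} that we know of is the bound $\Phi_s(k)$ for
$s<k<t_s$, and this is the form we compare with. Two questions remain. What is
the right function in place of $\Phi_s(k)$? And can another selection rule,
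even exhaustive search, guarantee more than the $k$-DPP?

\medskip\noindent\textbf{Contributions.} We answer the first question completely
and the second in a wide range of parameters.
\begin{enumerate}
\item \underline{Exact upper bound}: We find the worst case of the $k$-DPP for
every $s$, $k$ and stable rank (Theorem~\ref{t:upper}). This improves both
\eqref{eq:GS} and \eqref{eq:DKM}, and also the guarantees under spectral decay
(Theorem~\ref{t:decay}).
\item \underline{Lower bound for every spectrum}: We show that with random
singular vectors, no subset does much better than a slightly larger DPP sample
(Theorem~\ref{t:haar}).
\item \underline{Optimality among all selection rules}: We prove that the new
Master Theorem is tight for the best subset, and under a mild condition so is its
leading constant (Theorem~\ref{t:minimax}).
\end{enumerate}

\subsection{Main results}

Throughout, $\ell=k-s$. Our bound depends on the spectrum through one number.

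\begin{definition}[Tail weight]
For $0\le s<k<\rank(\A)$, the tail weight is $\OPT_k$ divided by the mean of
$\lambda_{s+1},\dots,\lambda_k$, that is,
$\tau_s(k)=\ell\,\OPT_k/(\OPT_s-\OPT_k)$.
\end{definition}

The tail weight is always positive. Since $\lambda_i\le\lambda_{s+1}$ for $i>s$,
it satisfies
\begin{equation}\label{eq:tau}
\tau_s(k)\ \ge\ \OPT_k/\lambda_{s+1}\ \ge\ t_s-k .
\end{equation}

\begin{theorem}[Sharp Master Theorem]\label{t:upper}
Let $0\le s<k<\rank(\A)$ and $\tau=\tau_s(k)$. Let $z_1,\dots,z_\ell>0$ be the
zeros of the Laguerre polynomial $L_\ell(x)=\sum_j\binom\ell j(-x)^j/j!$. If
$S\sim k\text{-}\DPP(\A^\top\A)$, then
\[
\frac{\E[\Er_\A(S)]}{\OPT_k}\ \le\
\frac{k+1}{\ell+1}\Big(1+\sum_{j=1}^{\ell}\frac1{\tau+z_j}\Big)
\ <\ \min\{k+1,\ \Psi(k,\ell,\tau)\},
\]
where
\[
\Psi(k,\ell,\tau)=\frac{k+1}{\ell+1}\cdot\frac{1+\sqrt{1+4\ell/\tau}}2 .
\]
For all $s<k$ and $\tau>0$, the middle expression is the supremum of the left
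side over matrices with $\tau_s(k)=t_s-k=\tau$.
\end{theorem}

The bounds decrease in $\tau$, so by \eqref{eq:tau} they also hold with $t_s-k$
in place of $\tau$ when $k<t_s$. Since $\frac{k+1}{\ell+1}\le\frac k\ell$ and
$\frac12(1+\sqrt{1+4x})<\sqrt{1+2x}$ for $x>0$, we have $\Psi<\Phi_s(k)$
whenever $s<k<t_s$.

\begin{remark}[Geometric mean]\label{r:gm}
The number $u=\frac12(1+\sqrt{1+4\ell/\tau})$ satisfies
$\OPT_s/\OPT_k=u^2-u+1\ge\max\{u,\frac34u^2\}$. Hence Theorem~\ref{t:upper}
implies \eqref{eq:GS}, and also
\[
\E[\Er_\A(S)]\le\frac2{\sqrt3}\cdot\frac{k+1}{k-s+1}\sqrt{\OPT_s\cdot\OPT_k}.
\]
\end{remark}

The gain can be polynomial in $k$. Suppose that $\lambda_1=\dots=\lambda_{k-1}=2$
and $\lambda_k=\OPT_k=1$. Then $s<k<t_s$ holds only for $s=k-1$, where
$\Phi_s(k)=\sqrt3\,k$, and no choice of $s$ in \eqref{eq:GS} gives a factor below
$k+1$. Theorem~\ref{t:upper} with $s=0$ gives less than $\sqrt{2k}+\frac12$.

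\begin{theorem}[Spectral decay]\label{t:decay}
Let $0<c_1\le c_2$, $\gamma=c_2/c_1$ and $S\sim k\text{-}\DPP(\A^\top\A)$.
\begin{enumerate}
\item If $c_1i^{-p}\le\lambda_i\le c_2i^{-p}$ for all $i\in[n]$, where $p\ge1$
and $n\ge\frac32k$, then $\E[\Er_\A(S)]/\OPT_k\le17\sqrt\gamma\,p$.
\item If $c_1(1-\delta)^i\le\lambda_i\le c_2(1-\delta)^i$ for all $i\in[n]$,
where $0<\delta<1$ and $n\ge k+\frac1{2\delta}$, then
$\E[\Er_\A(S)]/\OPT_k\le8\sqrt\gamma\,(1+\delta k)$.
\end{enumerate}
\end{theorem}

The corresponding bounds of \citet{DKM}, which also cover $k$ close to $n$, are
linear in $\gamma$. The square root is the best possible dependence for any
selection rule (Appendix~\ref{a:cor}).

We turn to lower bounds. Let $e_j$ be the $j$th elementary symmetric polynomial.
For $\lambda\in\R^n_{>0}$ put
\[
\beta_j(\lambda)=\frac{e_{j+1}(\lambda)}{e_j(\lambda)},\qquad
f_j(\lambda)=(j+1)\beta_j(\lambda),\qquad
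x_k(\lambda)=\max_{\U\in O(n)}\ \min_{|S|=k}\Er_{\diag(\lambda)^{1/2}\U}(S),
\]
with $\beta_j=0$ for $j\ge n$. The expected error of the $k$-DPP is
$f_k(\lambda)$, whatever the singular vectors are. The best guarantee that any
method can give from the spectrum alone is $x_k(\lambda)\le f_k(\lambda)$.

\begin{theorem}[Lower bound for every spectrum]\label{t:haar}
Let $\lambda\in\R^n_{>0}$, $1\le k<n$, $0<\eta<1$, and let $r\ge1$ be an integer.
Let $\A=\diag(\lambda)^{1/2}\U$ with $\U$ Haar distributed on $O(n)$. With
probability at least $1-\eta$,
\[
\min_{|S|=k}\Er_\A(S)\ \ge\ e^{-\sqrt{8H}/r}\,f_{k+2r}(\lambda),
\qquad\text{where } H=\ln\Big(\frac{k+1}\eta\binom nk\Big).
\]
\end{theorem}

On such a matrix, and up to a factor $1+\epsilon$, exhaustive search therefore
saves only $O(\epsilon^{-1}\sqrt{k\ln(en/k)})$ columns compared with sampling.
\citet[Section 4.2]{Simons} ask for bounds on the gap between $x_k$ and $f_k$.
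Theorem~\ref{t:haar} gives the following one.

\begin{corollary}\label{c:gap}
Let $H_0=\ln\big((k+1)\binom nk\big)$ and
$V=\sum_i\lambda_i\beta_k/(\lambda_i+\beta_k)^2$. Then
\[
\big(1-6\,(H_0/V^2)^{1/4}\big)\,f_k(\lambda)\ \le\ x_k(\lambda)\ \le\ f_k(\lambda).
\]
\end{corollary}

Next we show that the Master Theorem itself is optimal. For $1\le\ell\le k$ and
$\tau>0$ define
\[
W(k,\ell,\tau)=\sup\Big\{\min_{|S|=k}\frac{\Er_\A(S)}{\OPT_k}\ :\
\A\text{ of any size with } t_s-k\ge\tau\Big\},\qquad s=k-\ell.
\]
Theorem~\ref{t:upper} gives $W\le\min\{k+1,\Psi\}$.

\begin{theorem}[Optimality among all selection rules]\label{t:minimax}\leavevmode
\begin{enumerate}
\item If $\ell\to\infty$ and $1\le\tau=o(\ell^2)$, then
$W(k,\ell,\tau)=(1-o(1))\,\Psi(k,\ell,\tau)$, uniformly in $k\ge\ell$.
\item There is an absolute constant $c>0$ such that
$W(k,\ell,\tau)\ge c\min\{k+1,\Psi(k,\ell,\tau)\}$ whenever
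$\min\{k,\tau\}\le\ell^2$.
\end{enumerate}
\end{theorem}

\begin{remark}[The transition at the stable rank]
\citet{DKM} observed that the factor is $O(\sqrt k)$ when $\sr_0(\A)\ge k+1$, and
that it can be of order $k$ when $\sr_0(\A)$ is closer to $k$. Taking $\ell=k$
above determines the whole transition. For all $k\ge1$ and $\tau>0$, the
worst-case factor of the best subset, over matrices with $\sr_0(\A)\ge k+\tau$, is
\[
\Theta\big(\min\{k,\ 1+\sqrt{k/\tau}\}\big).
\]
As $k\to\infty$, it is asymptotic to $\sqrt k$ for $\tau=1$, and it tends to
$(1+\sqrt5)/2$ for $\tau=k$.
\end{remark}

For spectra with a limiting shape we obtain the exact minimax constant.

\begin{corollary}[Exact constants]\label{c:profile}
Let $g:(0,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty g<\infty$,
and let $\alpha_g$ solve $\int_0^\infty\frac{g}{g+\alpha_g}=1$. If
$\lambda_i=g(i/k)$ for $i\in[n]$, with $k\to\infty$ and $n/k\to\infty$, then
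\[
\lim\frac{x_k(\lambda)}{\OPT_k}=\lim\frac{f_k(\lambda)}{\OPT_k}
=\frac{\alpha_g}{\int_1^\infty g}.
\]
The limit is $(p-1)\big(\frac{\pi/p}{\sin(\pi/p)}\big)^p$ for
$\lambda_i\propto i^{-p}$ with $p>1$, and $a/(1-e^{-a})$ for
$\lambda_i=e^{-ai/k}$ with $a>0$.
\end{corollary}

\subsection{The Nystr\"om method}

For a kernel matrix $\K=\A^\top\A$, the Nystr\"om approximation
$\widehat\K(S)=\K_{:,S}\K_{S,S}^\dagger\K_{S,:}$ has trace norm error
$\|\K-\widehat\K(S)\|_*=\Er_\A(S)$ \citep[see][]{BW}. So each result above is
also a result about choosing landmarks. For example, Remark~\ref{r:gm} with $s=0$
shows that every kernel matrix satisfies
\[
\E\|\K-\widehat\K(S)\|_*\le\tfrac2{\sqrt3}\sqrt{\tr(\K)\cdot\OPT_k}.
\]
For eigenvalues $i^{-2}$, the decay rate of the Mat\'ern kernel with
$\nu=\frac12$ on an interval, Corollary~\ref{c:profile} says that the factor of
the $k$-DPP tends to $\pi^2/4$. No rule guarantees a smaller limit for all kernel
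matrices with those eigenvalues.

\section{Upper bounds}\label{s:upper}

The proof of \eqref{eq:DKM} passes through a DPP of random size. We work with
$f_k$ directly and identify the worst spectrum. The tool is concavity of
$e_{k+1}/e_k$, in the spirit of the Schur-concavity argument by which \citet{GS}
proved \eqref{eq:GS}. We flatten the eigenvalues between $s$ and $k$ separately
from those after $k$, which keeps $\OPT_k$ fixed. Below, $a^{[d]}$ stands for
$d$ copies of $a$, and $p_\ell(x)=L_\ell(-x)$. Background facts are in
Appendix~\ref{a:dpp}, and the next two lemmas are proved in Appendix~\ref{a:upper}.

\begin{lemma}\label{l:extremal}
If $0\le s<k<\rank(\A)$ and $\tau=\tau_s(k)$, then
\[
\frac{\beta_k(\lambda)}{\OPT_k}\le\frac1{\ell+1}
\Big(1+\frac{p_\ell'(\tau)}{p_\ell(\tau)}\Big).
\]
Equality is approached by $\lambda=(M^{[s]},1^{[\ell]},(\tau/d)^{[d]})$ as
$M\to\infty$ and then $d\to\infty$.
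\end{lemma}

\begin{lemma}\label{l:laguerre}
For $\tau>0$, the number $w=p_\ell'(\tau)/p_\ell(\tau)=\sum_j(\tau+z_j)^{-1}$
satisfies $w<\ell$ and $w(w+1)<\ell/\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Since $\E[\Er_\A(S)]=(k+1)\beta_k(\lambda)$, Lemma~\ref{l:extremal} gives the
first inequality. For $M\ge1$ and $d\ge\tau$, the extremal spectra have
$\tau_s(k)=t_s-k=\tau$, which proves the claim about the supremum. By
Lemma~\ref{l:laguerre}, $1+w$ is less than both $\ell+1$ and
$\frac12(1+\sqrt{1+4\ell/\tau})$. This is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:decay}]
For $1\le\ell\le\min\{k,n-k\}$, let $\kappa=\lambda_{k-\ell+1}/\lambda_{k+\ell}\ge1$.
Then $\ell/\tau=(\OPT_s-\OPT_k)/\OPT_k\le\kappa$, so the expected factor is at
most $2\sqrt\kappa\,\frac{k+1}{\ell+1}$. If the choices below give $\ell=0$, we
use the bound $k+1=\frac{k+1}{\ell+1}$ instead.

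For part 1 take $\ell=\lfloor k/(2p)\rfloor$. Then
$\frac{k+1}{\ell+1}\le2p+1\le3p$ and $\kappa\le\gamma(1+4\ell/k)^p\le e^2\gamma$,
and $6e<17$. For part 2 take $\ell=\min\{k,\lfloor1/(2\delta)\rfloor\}$. Then
$\frac{k+1}{\ell+1}\le2(1+\delta k)$. If $\ell\ge1$, then $\delta\le\frac12$ and
$\kappa\le\gamma(1-\delta)^{-1/\delta}\le4\gamma$.
\end{proof}

\section{Lower bounds}\label{s:lower}

To handle all $\binom nk$ subsets at once, we need a very small probability that
a fixed subset has a small error. We get it by relating the error of $S$ to the
probability that $S$ is contained in a \emph{larger} DPP sample. For $\A$ of rank
$n$, $|S|=k$ and $k+2r\le n$, define
\[
\pi_b(S)=\Pr_{T\sim b\text{-}\DPP(\A^\top\A)}(S\subseteq T),\qquad
Z_S=\frac{\pi_{k+r}(S)}{\pi_{k+2r}(S)}.
\]
The first lemma is deterministic. It says that a subset with small error has
large $Z_S$. The lemmas of this section are proved in Appendix~\ref{a:lower}.

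\begin{lemma}\label{l:certificate}
Every $S$ of size $k$ satisfies
\[
\Er_\A(S)^r\ \ge\ \frac{f_{k+2r}(\lambda)^r}{Z_S}\prod_{i=r+1}^{2r}\frac i{k+i}.
\]
\end{lemma}

The second lemma is the main step. It bounds the moments of $Z_S$ by a quantity
that does not depend on the spectrum.

\begin{lemma}\label{l:moments}
For $\A$ as in Theorem~\ref{t:haar}, a fixed $S$ of size $k$ and an integer
$\theta\ge1$,
\[
\E\big[Z_S^{\theta/2}\big]\le(k+1)\,\xi^{\theta/2},\qquad\text{where }
\xi=\prod_{i=r+1}^{2r}\frac{i+\theta-1}{k+i}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:haar}]
We may assume $k+2r<n$, since otherwise $f_{k+2r}=0$. By Markov's inequality,
$\Pr(Z_S>e^{2H/\theta}\xi)\le(k+1)e^{-H}=\eta/\binom nk$. By a union bound and
Lemma~\ref{l:certificate}, with probability at least $1-\eta$ every $S$ of size
$k$ satisfies
\[
\Big(\frac{\Er_\A(S)}{f_{k+2r}}\Big)^r\ge
e^{-2H/\theta}\prod_{i=r+1}^{2r}\frac i{i+\theta-1}\ge e^{-2H/\theta-(\theta-1)}.
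\]
For $\theta=\lceil\sqrt{2H}\,\rceil$ the right side is at least $e^{-\sqrt{8H}}$.
\end{proof}

Letting $\eta\to1$ gives, for every $\lambda\in\R^n_{>0}$ and $r\ge1$,
\begin{equation}\label{eq:x}
x_k(\lambda)\ge e^{-\sqrt{8H_0}/r}f_{k+2r}(\lambda),\qquad
H_0=\ln\Big((k+1)\binom nk\Big).
\end{equation}
We apply this to the extremal spectra of Lemma~\ref{l:extremal}. Let
$v=v(\ell,\tau)$ be the positive root of $v^2=\tau(\ell-v)$. Then
$\ell/v=\frac12(1+\sqrt{1+4\ell/\tau})$, and
\begin{equation}\label{eq:v}
\Psi(k,\ell,\tau)=\frac\ell{\ell+1}\cdot\frac{k+1}v,\qquad
\tfrac12\min\{\ell,\sqrt{\ell\tau}\}\le v\le\min\{\ell,\sqrt{\ell\tau}\}.
\end{equation}
(For the lower estimate, note that $v<\ell/2$ implies $v^2>\ell\tau/2$.)

\begin{lemma}\label{l:levels}
Let $\tau>0$, and let $k_0\ge\ell\ge1$, $d\ge\tau$ and $r\ge1$ be integers. Then
\[
\liminf_{M\to\infty}\frac{x_{k_0}\big(M^{[k_0-\ell]},1^{[\ell]},(\tau/d)^{[d]}\big)}\tau
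\ \ge\ k_0\,e^{-5(k_0d)^{1/4}/r}\Big(\frac1{v+2r+1}-\frac1d\Big).
\]
\end{lemma}

When $s$ is very large, the union bound is too costly to take $k_0=k$. In that
case we build a small hard instance and enlarge it deterministically.

\begin{lemma}\label{l:pad}
For $d\ge1$, $\lambda\in\R_{>0}^{k_0+d}$ and $k\ge k_0$, we have
$\liminf_{M\to\infty}x_k(M^{[k-k_0]},\lambda)\ge
\big\lfloor\frac{k+d}{k_0+d}\big\rfloor\,x_{k_0}(\lambda)$.
\end{lemma}

The spectra produced by these two lemmas have $\lambda_{s+1}=\dots=\lambda_k=1$
and $\OPT_k=t_s-k=\tau$. Hence, for integers $\ell\le k_0\le k$, $d\ge\tau$ and
$r\ge1$,
\begin{equation}\label{eq:W}
W(k,\ell,\tau)\ \ge\ \Big\lfloor\frac{k+d}{k_0+d}\Big\rfloor k_0\cdot
e^{-5(k_0d)^{1/4}/r}\Big(\frac1{v+2r+1}-\frac1d\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:minimax}, part 1]
By \eqref{eq:v} and the assumptions, $\ell\le4v^2$ and
$\tau/v^2\le4\max\{\tau/\ell^2,1/\ell\}\to0$. In particular $v\to\infty$. Fix
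$\epsilon\in(0,\frac14)$ and set
\[
r=\lceil\epsilon v\rceil,\qquad d=\lceil\max\{\tau,v/\epsilon\}\rceil=o(v^2),\qquad
N=\max\{\ell,\lceil d/\epsilon\rceil\}=O(v^2).
\]
Take $k_0=k$ if $k\le N/\epsilon$, and $k_0=N$ otherwise. In both cases
$k_0d\le Nd/\epsilon=o(v^4)$, so the exponential in \eqref{eq:W} tends to $1$,
uniformly in $k$. The factor in front of it equals $k$ in the first case. In the
second it is at least $\frac{k-N}{N+d}N\ge\frac{1-\epsilon}{1+\epsilon}k$.
Therefore
\[
W\ge(1-o(1))\,\frac{1-\epsilon}{1+\epsilon}
\Big(\frac1{1+2\epsilon}-\epsilon\Big)\frac kv .
\]
Since $\epsilon$ is arbitrary and $\Psi=(1+o(1))k/v$, the claim follows.
\end{proof}

Part 2 needs two further constructions and is proved in Appendix~\ref{a:constant}.

\section{Conclusions and open problems}

Theorem~\ref{t:upper} is the exact form of the Master Theorem for the $k$-DPP.
Theorems~\ref{t:haar} and~\ref{t:minimax} show that over a wide range it also
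describes the best subset, so that the remaining loss is inherent in the CSSP.

One range is not covered by Theorem~\ref{t:minimax}, namely
$\ell^2<\min\{k,\tau\}$. Here the tail is very long and $k$ exceeds $s$ by less
than $\sqrt k$. Theorem~\ref{t:upper} is still exact for the $k$-DPP and gives a
factor of order $k/\ell$, but we do not determine the order of $W$. We also do not
know whether, at the cost of a constant, $H_0$ in \eqref{eq:x} can be replaced by
$\min\{k,n-k\}$ for every spectrum.

\appendix

\section{Additional related works}

\underline{Spectral bounds for the $k$-DPP.} Besides the papers discussed in the
introduction, \citet{HH} estimate $e_{k+1}/e_k$ and evaluate it for geometric
spectra. The $k$-DPP half of the exponential example in Corollary~\ref{c:profile}
also follows from their formula. \citet{DR} find a subset with error at most $f_k$
deterministically in polynomial time, so our upper bounds apply to their algorithm
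too.

\underline{Lower bounds.} The lower bounds of \citet{DRVW}, \citet{GS} and
\citet{DKM} use explicit matrices built from simplices, which have special spectra.
For arbitrary spectra, \citet{Simons} discuss the case $k=n-1$ through the inverse
kernel. Case 1 of Appendix~\ref{a:constant} extends that argument.

\underline{Gaussian sketches.} For a fixed $S$, the error in Theorem~\ref{t:haar}
is distributed as that of a Gaussian sketch with $k$ columns. \citet{DLLM}
approximate the mean of that error by DPP-type formulas, and their expression for
polynomial decay contains the constant of Corollary~\ref{c:profile}. \citet{EW} use
random instances to prove lower bounds for sketches drawn independently of the
matrix. Our lower bounds allow $S$ to depend on the matrix in any way.

\section{Determinantal point processes}\label{a:dpp}

We use the following known facts. Zero entries of $\lambda$ do not affect $e_j$,
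so the definitions of $\beta_j$ and $f_j$ extend to nonnegative vectors.
\begin{itemize}
\item[(F1)] If $S\sim k\text{-}\DPP(\A^\top\A)$, then $\E[\Er_\A(S)]=f_k(\lambda)$
\citep{DRVW,GS}.
\item[(F2)] By Newton's inequalities, $f_j(\lambda)$ is nonincreasing in $j$
\citep[see][]{DKM}. So $\beta_j$ is nonincreasing too, and $f_j\le f_0=e_1$.
\item[(F3)] For positive vectors,
$\beta_j(\lambda+\lambda')\ge\beta_j(\lambda)+\beta_j(\lambda')$ \citep{ML}. Being
homogeneous of degree one and nonnegative, $\beta_j$ is therefore concave and
nondecreasing in each coordinate. By continuity this extends to nonnegative
vectors with at least $j$ positive entries.
\item[(F4)] Let $\K=\U^\top\diag(\lambda)\U$ with $\U$ orthogonal. Let $\mu_b$ be
the distribution on $b$-subsets of $[n]$ with $\mu_b(J)\propto\prod_{i\in J}\lambda_i$.
Then $b\text{-}\DPP(\K)$ is the mixture over $J\sim\mu_b$ of the projection DPPs
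with kernels $\U_{J,:}^\top\U_{J,:}$ \citep[Section 5]{KT}. In particular,
$\pi_b(S)=\E_{J\sim\mu_b}\det(\U_{J,S}^\top\U_{J,S})$.
\item[(F5)] If $\K=\A^\top\A\succ0$, then $\Er_\A(S)$ is the trace of the Schur
complement of $\K_{S,S}$ in $\K$. This complement equals $((\K^{-1})_{T,T})^{-1}$,
where $T=[n]\setminus S$.
\end{itemize}
The next two lemmas are also classical. The first is a form of a theorem of
\citet{Efron}, and the second is a form of the rule of \citet{Darroch} for the
mode of a sum of Bernoulli variables. We include short proofs. In both,
$\lambda\in\R^n_{>0}$.

\begin{lemma}\label{l:coupling}
For $0\le b\le b'\le n$ there is a coupling of $J\sim\mu_b$ and $J'\sim\mu_{b'}$
with $J\subseteq J'$.
\end{lemma}
\begin{proof}
We use induction on $n$. The cases $b=0$, $b=b'$ and $b'=n$ are trivial. Otherwise,
let $\lambda_{-n}$ be $\lambda$ without its $n$th entry. The odds of $n\in J$ are
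$\lambda_n/\beta_{b-1}(\lambda_{-n})$, which is nondecreasing in $b$ by (F2). So we
can couple the two indicators so that $n\in J$ implies $n\in J'$. Given the
indicators, $J\setminus\{n\}$ and $J'\setminus\{n\}$ must follow distributions of
the same form for $\lambda_{-n}$. Their sizes are still ordered because $b<b'$, so
the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{l:df}
Let $\df(\alpha)=\sum_i\lambda_i/(\lambda_i+\alpha)$. For $0\le j<n$ we have
$j\le\df(\beta_j)\le j+1$.
\end{lemma}
\begin{proof}
Let $q_i=\mu_j(i\in J)$ and $q_i'=\mu_{j+1}(i\in J)$. Then $q_i\le q_i'$ by
Lemma~\ref{l:coupling}, and
$\beta_jq_i'=\lambda_ie_j(\lambda_{-i})/e_j(\lambda)=\lambda_i(1-q_i)$. Hence
$q_i\le\lambda_i/(\lambda_i+\beta_j)\le q_i'$. Sum over $i$.
\end{proof}

\section{Proofs omitted from Section~\ref{s:upper}}\label{a:upper}

\begin{proof}[Proof of Lemma~\ref{l:extremal}]
Scale $\lambda$ so that $\lambda_{s+1},\dots,\lambda_k$ have mean $1$. Then
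$\OPT_k=\tau$. Let $\nu=(\lambda_i)_{i>s}$. For $j\ge s$ we have
$e_j(M^{[s]},\nu)=M^s(e_{j-s}(\nu)+o(1))$ as $M\to\infty$. By monotonicity (F3),
\begin{equation}\label{eq:limit}
\beta_k(\lambda)\le\lim_{M\to\infty}\beta_k(M^{[s]},\nu)=\beta_\ell(\nu).
\end{equation}
Pad $\nu$ with zeros to length $\ell+d$. Average it over all permutations of the
first $\ell$ coordinates and all permutations of the last $d$. Symmetry and
concavity give $\beta_\ell(\nu)\le\beta_\ell(1^{[\ell]},(\tau/d)^{[d]})$.

As $d\to\infty$, the generating function $(1+z)^\ell(1+\tau z/d)^d$ converges
coefficientwise to $(1+z)^\ell e^{\tau z}$. Thus $e_\ell\to p_\ell(\tau)$ and
\[
e_{\ell+1}\to\sum_{j=0}^\ell\binom\ell j\frac{\tau^{j+1}}{(j+1)!}
=\frac\tau{\ell+1}\sum_{j=0}^\ell\binom{\ell+1}{j+1}\frac{\tau^j}{j!}
=\frac\tau{\ell+1}\big(p_\ell(\tau)+p_\ell'(\tau)\big).
\]
Dividing proves the inequality. The same two limits prove the claim about equality.
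\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:laguerre}]
The polynomial $L_\ell$ has $\ell$ positive zeros and solves
$xy''+(1-x)y'+\ell y=0$ \citep{Szego}. So $w(\tau)=\sum_j(\tau+z_j)^{-1}$ is
strictly decreasing, and $w(0)=p_\ell'(0)/p_\ell(0)=\ell$. Also
$\tau p_\ell''+(1+\tau)p_\ell'=\ell p_\ell$. Dividing by $p_\ell$ and using
$p_\ell''/p_\ell=w'+w^2$ gives
\[
\ell-\tau w(w+1)=w+\tau w'=\sum_j\frac{z_j}{(\tau+z_j)^2}>0.\qedhere
\]
\end{proof}

\section{Proofs omitted from Section~\ref{s:lower}}\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:certificate}]
Let $\Rb$ be the Schur complement of $\K_{S,S}$ in $\K=\A^\top\A$, and let
$e_j(\Rb)$ be $e_j$ of its eigenvalues. For $T\supseteq S$ we have
$\det\K_{T,T}=\det\K_{S,S}\cdot\det\Rb_{T\setminus S,T\setminus S}$. Summing over
$T$ gives $\pi_b(S)=\det(\K_{S,S})\,e_{b-k}(\Rb)/e_b(\lambda)$. Therefore
\[
\frac1{Z_S}\prod_{i=r+1}^{2r}\frac{e_{k+i}(\lambda)}{e_{k+i-1}(\lambda)}
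=\prod_{i=r+1}^{2r}\frac{e_i(\Rb)}{e_{i-1}(\Rb)}.
\]
By (F2), the $i$th ratio on the left is at least $f_{k+2r}(\lambda)/(k+i)$, and
the $i$th ratio on the right is at most $\tr(\Rb)/i=\Er_\A(S)/i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
We use two facts about a $b\times k$ standard Gaussian matrix $\G$ with $b\ge k$
\citep{Muirhead}. Its polar factor $\G(\G^\top\G)^{-1/2}$ is uniformly distributed
and independent of $\G^\top\G$. Its Gram determinant is distributed as a product
of independent variables $\chi^2_{b-k+1},\dots,\chi^2_b$.

By (F4), $Z_S$ depends only on $\U_{:,S}$, which we realize as the polar factor of
an $n\times k$ Gaussian matrix $\G$. Put $D_J=\det(\G_{J,:}^\top\G_{J,:})$. Then
$\det(\U_{J,S}^\top\U_{J,S})=D_J/D_{[n]}$, so
\[
Z_S=P/Q,\qquad P=\E_{J\sim\mu_{k+r}}[D_J],\qquad Q=\E_{J'\sim\mu_{k+2r}}[D_{J'}].
\]
Couple $J\subseteq J'$ by Lemma~\ref{l:coupling}, independently of $\G$. The
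functions $(x,y)\mapsto x^\theta y^{1-\theta}$ and $y\mapsto1/y$ are convex for
$x,y>0$. The Cauchy--Schwarz inequality, followed by Jensen's inequality over
$(J,J')$, gives
\begin{equation}\label{eq:jensen}
\big(\E Z_S^{\theta/2}\big)^2\le\E\big[P^\theta Q^{1-\theta}\big]\,\E\big[Q^{-1}\big]
\le\E\big[D_J^\theta D_{J'}^{1-\theta}\big]\,\E\big[D_{J'}^{-1}\big].
\end{equation}
The law of $(D_J,D_{J'})$ is the same for every nested pair of these sizes. So we
may treat $J\subseteq J'$ as fixed, and $\lambda$ no longer appears.

The ratio $Y=D_J/D_{J'}$ is a function of the polar factor of $\G_{J',:}$, so it is
independent of $D_{J'}$. Hence the right side of \eqref{eq:jensen} equals
$\E[Y^\theta]\,\E[D_{J'}]\,\E[D_{J'}^{-1}]$. Let
$m_i=\E(\chi_i^2)^\theta=i(i+2)\cdots(i+2\theta-2)$. We have $m_i\ge i^\theta$, and
$m_i\le(i+\theta-1)^\theta$ by the AM--GM inequality. Independence gives
\[
\E[Y^\theta]=\frac{\E D_J^\theta}{\E D_{J'}^\theta}
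=\frac{\prod_{i=r+1}^{k+r}m_i}{\prod_{i=2r+1}^{k+2r}m_i}
=\prod_{i=r+1}^{2r}\frac{m_i}{m_{k+i}}\le\xi^\theta .
\]
Finally,
\[
\E[D_{J'}]\,\E[D_{J'}^{-1}]=\prod_{i=2r+1}^{k+2r}\frac i{i-2}
\le\prod_{i=3}^{k+2}\frac i{i-2}=\frac{(k+1)(k+2)}2\le(k+1)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:levels}]
We may assume $d>2r$, since otherwise the right side is negative. We apply
\eqref{eq:x} with subset size $k_0$. From
$\binom{k_0+d}{d}\le(1+d/k_0)^{k_0}(1+k_0/d)^d$ and $\ln(1+z)\le\sqrt z$ we get
$H_0\le3\sqrt{k_0d}$. Thus $\sqrt{8H_0}\le5(k_0d)^{1/4}$.

As in \eqref{eq:limit}, $f_{k_0+2r}$ tends to $(k_0+2r+1)\beta$ as $M\to\infty$,
where $\beta=\beta_{\ell+2r}(1^{[\ell]},(\tau/d)^{[d]})$. It remains to show that
$\beta/\tau\ge\frac1{v+2r+1}-\frac1d$. This is clear if $\beta>\tau/v$. Otherwise,
Lemma~\ref{l:df} gives
\[
\frac\tau{\tau/d+\beta}\le\frac{\ell\beta}{1+\beta}+2r+1
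\le\frac{\ell\tau}{v+\tau}+2r+1=v+2r+1,
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pad}]
Let $\K_0$ be a Gram matrix that attains $x_{k_0}(\lambda)$, and let
$q=\lfloor\frac{k+d}{k_0+d}\rfloor$. Form the matrix of size $k+d$
\[
\B=\big(\K_0^{-1}\otimes\tfrac1q\one_q\one_q^\top\big)\oplus\mathbf 0 .
\]
Its nonzero eigenvalues are those of $\K_0^{-1}$. Let $\mathbf\Pi$ project onto its
null space. Then $\K=(\B+M^{-1}\mathbf\Pi)^{-1}$ has spectrum $(M^{[k-k_0]},\lambda)$.
By (F5), a $k$-subset with complement $T$ has error
$\tr\big[(\B_{T,T}+M^{-1}\mathbf\Pi_{T,T})^{-1}\big]$.

If $T$ meets the zero block or contains two copies of one index of $\K_0$, then
$\B_{T,T}$ is singular and the error tends to infinity with $M$. Otherwise
$q\B_{T,T}$ is a $d\times d$ principal submatrix of $\K_0^{-1}$, and by (F5) the
error tends to a limit that is at least $q\,x_{k_0}(\lambda)$.
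\end{proof}

\section{Proof of Theorem~\ref{t:minimax}, part 2}\label{a:constant}

\textbf{Case 1}: $\tau\le\ell$. Let $d=\lceil\sqrt{\ell\tau}\,\rceil\ge\tau$. Every
real symmetric matrix is orthogonally similar to one with constant diagonal, by the
Schur--Horn theorem. So there is $\K$ with spectrum
$(M^{[s]},1^{[\ell]},(\tau/d)^{[d]})$ such that $\B=\K^{-1}$ has constant diagonal.
For $|T|=d$,
\[
\tr\big[(\B_{T,T})^{-1}\big]\ge\frac{d^2}{\tr\B_{T,T}}=\frac{d(k+d)}{s/M+\ell+d^2/\tau}.
\]
Divide by $\OPT_k=\tau$ and let $M\to\infty$. This gives
$W\ge\frac{d(k+1)}{\ell\tau+d^2}\ge\frac{k+1}{2d}$. By \eqref{eq:v} we have
$d\le4\max\{1,v\}$, so $W\ge\frac18\min\{k+1,\Psi\}$.

\medskip
In the remaining cases $\tau>\ell$, so $\Psi\le4k/\ell$ by \eqref{eq:v}. It suffices
to prove $W=\Omega(k/\ell)$.

\medskip\noindent
\textbf{Case 2}: $\ell<\tau\le\ell^2$. Use \eqref{eq:W} with $r=\ell$, $d=8\ell^2$
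and $k_0=\min\{k,d\}$. Then $\lfloor\frac{k+d}{k_0+d}\rfloor k_0\ge k/4$, the
exponential is at least $e^{-15}$, and the last factor is at least $1/(8\ell)$.

\medskip\noindent
\textbf{Case 3}: $k\le\ell^2<\tau$. Put $w=44\ell$. Since $W\ge1$, we may assume
$s\ge4w$. Apply Lemma~\ref{l:levels} with the parameters $(k_0,\ell,\tau,d,r)$
replaced by $(s,s,w^2/s,s,5\ell)$. No eigenvalue $M$ occurs, $v(s,w^2/s)\le w$, and
$\sqrt s\le\ell$. We obtain a Gram matrix $\K_0$ with spectrum
$(1^{[s]},(w^2/s^2)^{[s]})$ in which every $s$-subset has error at least
\[
w^2e^{-1}\Big(\frac1{2w}-\frac1{4w}\Big)=\frac w{4e}\ge4\ell .
\]
Write $\K_0^{-1}=\I+\C$. Then $\C$ is $\sigma$ times a projection of rank $s$, where
$\sigma=s^2/w^2-1\ge s^2/(2w^2)$. By (F5), $\tr[(\I+\C_{T,T})^{-1}]\ge4\ell$
whenever $|T|=s$.

For a large integer $q$, let $\widetilde\C=\C\otimes\one_q\one_q^\top$, which has
size $n=2sq$. Put $F(T)=\tr[(\I+\widetilde\C_{T,T})^{-1}]$. By eigenvalue
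interlacing, adding an index to $T$ increases $F$ by an amount between $0$ and $1$.
Suppose that $|T|=s$ and that $T$ contains copies of exactly $s-j$ indices of $\C$.
Then $\widetilde\C_{T,T}$ has nullity at least $j$, so $F(T)\ge j$. Deleting the
$j$ repeats and adding copies of $j$ unused indices gives a set with $F\ge4\ell$, so
$F(T)\ge4\ell-j$. Hence $F(T)\ge2\ell$. By monotonicity, $F(S)\ge2\ell$ for all $S$
of size $k$.

Write $\widetilde\C=\X^\top\X$ with $\X\in\R^{s\times n}$ and
$\X\X^\top=q\sigma\I$. Take $\A$ with $\A^\top\A=\I+\X^\top\X$. For large $q$ we
have $t_s-k=\OPT_k=n-k\ge\max\{\tau,s\}$. The Schur complement for $S$ is
$\I+\X_{S^c}^\top(\I+\X_S\X_S^\top)^{-1}\X_{S^c}$. Since
$\X_{S^c}\X_{S^c}^\top=q\sigma\I-\X_S\X_S^\top$, its trace is
\[
\Er_\A(S)=n-k-s+(1+q\sigma)\tr\big[(\I+\X_S\X_S^\top)^{-1}\big]
=n-k-s+(1+q\sigma)\big(F(S)-\ell\big)\ge q\sigma\ell .
\]
Thus $W\ge\frac{\sigma\ell}{2s}\ge\frac{s\ell}{4w^2}$. This is $\Omega(k/\ell)$,
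because $s\ge k/2$. \qed

\section{Proofs of Corollaries~\ref{c:gap} and~\ref{c:profile}}\label{a:cor}

\begin{proof}[Proof of Corollary~\ref{c:gap}]
Let $z=(H_0/V^2)^{1/4}$. We may assume $z<\frac16$. Take
$r=\lceil(2H_0)^{1/4}V^{1/2}\rceil$. Since $H_0\ge1$,
\[
\frac{\sqrt{8H_0}}r\le2^{5/4}z\le3z,\qquad
\frac{2r+1}V\le2^{5/4}z+3z^2\le3z<1 .
\]
By Lemma~\ref{l:df}, $V\le n-\df(\beta_k)\le n-k$, so $k+2r<n$. Write
$\beta_{k+2r}=y\beta_k$ with $0<y\le1$. Lemma~\ref{l:df} also gives
\[
2r+1\ge\df(y\beta_k)-\df(\beta_k)
=\sum_i\frac{(1-y)\lambda_i\beta_k}{(\lambda_i+y\beta_k)(\lambda_i+\beta_k)}\ge(1-y)V.
\]
So $f_{k+2r}\ge yf_k\ge(1-3z)f_k$. Now \eqref{eq:x} gives
$x_k\ge e^{-3z}(1-3z)f_k\ge(1-6z)f_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:profile}]
The function $\alpha\mapsto\int_0^\infty g/(g+\alpha)$ is continuous and strictly
decreasing from $\infty$ to $0$, so $\alpha_g$ is well defined. By convergence of
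Riemann sums of monotone functions, $\df(\alpha)/k$ tends to this integral for each
$\alpha>0$, and $\OPT_k/k\to\int_1^\infty g$. Lemma~\ref{l:df} then shows that
$\beta_j\to\alpha_g$ whenever $j/k\to1$. This gives the limit for $f_k$.

For $x_k$, let $\lambda'$ consist of the first $\min\{n,k^2\}$ eigenvalues. Then
$x_k(\lambda)\ge x_k(\lambda')$, as one sees by taking the direct sum of a worst
matrix for $\lambda'$ with a diagonal matrix. The previous paragraph applies to
$\lambda'$, for which $H_0=O(k\ln k)$. So \eqref{eq:x} with
$r=\lceil k^{3/4}\rceil$ gives $x_k(\lambda')\ge(1-o(1))k\alpha_g$.

The two examples follow from
$\int_0^\infty\frac{dt}{1+\alpha t^p}=\alpha^{-1/p}\frac{\pi/p}{\sin(\pi/p)}$ and
$\int_0^\infty\frac{dt}{1+\alpha e^{at}}=\frac1a\ln(1+\frac1\alpha)$.
\end{proof}

\paragraph{The factor $\sqrt\gamma$ in Theorem~\ref{t:decay} is necessary.}
Let $g$ be $t^{-p}$ with $p>1$, or $e^{-a(t-1)}$ with $a>0$, multiplied by $\gamma$
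on $(0,1]$. In both cases $\gamma\int_0^11/g\le\int_1^\infty g$, and $g\le1$ on
$(1,\infty)$. The equation defining $\alpha=\alpha_g$ gives
\[
\frac1{1+\alpha}\int_1^\infty g\ \le\ \int_1^\infty\frac g{g+\alpha}
=\int_0^1\frac\alpha{g+\alpha}\ \le\ \alpha\int_0^1\frac1g .
\]
Hence $\alpha(1+\alpha)\ge\gamma\ge1$, and so $\alpha\ge\frac12\sqrt\gamma$. By
Corollary~\ref{c:profile}, the limit of $x_k/\OPT_k$ is at least
$\frac12(p-1)\sqrt\gamma$ in the first case. In the second case, where
$1-\delta=e^{-a/k}$ and $\delta k\to a$, it is at least $\frac12a\sqrt\gamma$.

\end{document}
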